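# Convex programs of size $s$ can be minimized with $\mathrm{poly}(s)\log\log(1/\varepsilon)$ function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods reach accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps, but they use derivatives, and the fast rate sets in after a delay which depends on the instance. On convex costs, cutting-plane methods have no such delay, but they take on the order of $\log(1/\varepsilon)$ oracle calls. For general convex functions, this cannot be improved.

We show that the fast rate can be had globally, from function values alone, whenever the cost has a short description with unknown real coefficients. A convex cost of size $s$, such as the value function of a hidden semidefinite program, can be minimized with $\mathrm{poly}(s)\log\log(1/\varepsilon)$ evaluations, regardless of smoothness, degeneracy or conditioning. This is optimal up to the polynomial in $s$, even if all derivatives are available. If the cost is piecewise affine, $\mathrm{poly}(s)$ evaluations yield an exact minimizer. These bounds count oracle calls, not the work between calls.

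## 1 Introduction

A black-box method minimizes a cost function $f$ which it can only access through calls to an oracle. Usually, faster convergence is bought with a richer oracle. Boumal [5] studies this trade for Riemannian trust regions. He replaces the Hessian with differences of gradients, proves global convergence, and leaves the fast local rate open. Behind this lie two broader questions: how much information about $f$ does fast convergence require, and can a single guarantee be both global and fast? We answer them for convex costs on $\mathbb{R}^d$.

Let $f\colon\mathbb{R}^d\to\mathbb{R}$ be convex and 1-Lipschitz, with a minimizer in the unit ball and minimum $f^*$. Other constants are handled by scaling. A *call* at $x$ returns the real number $f(x)$. We seek an *$\varepsilon$-minimizer*, that is, a point with $f(x)\le f^*+\varepsilon$. As in Nemirovski and Yudin's theory [15], only calls are counted. It is known that $\mathrm{poly}(d)\log(1/\varepsilon)$ calls suffice [17], and that the factor $\log(1/\varepsilon)$ is necessary even with subgradients [15].

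However, the functions behind this lower bound grow more intricate as $\varepsilon$ decreases, whereas an actual black box runs a fixed program. We say $f$ has *size at most $s$* if its epigraph is the projection of the real solution set of $s$ equations of degree at most two in $s$ variables. The coefficients are arbitrary real numbers, unknown to the method.

This format is expressive. Inequalities are written with squared slack variables, and $X\succeq0$ as $X=YY^\top$. The relation $w=\max(u,v)$ becomes $(w-u)(w-v)=0$ and $2w-u-v=y^2$. Thus, value functions of linear, second-order cone and semidefinite programs (with attained optima) have size polynomial in the number of data entries. Likewise, a convex function computed by a circuit of arithmetic operations, square roots and maxima has size polynomial in the number of gates. Such functions may have exponentially many smooth pieces.

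Let $N(s,\varepsilon)$ be the number of calls the best deterministic method needs, in the worst case over functions of size at most $s$. We prove that

$$c\,s\,\log\frac{\log(1/\varepsilon)}{s}\;\le\;N(s,\varepsilon)\;\le\;s^{C}\log\log(1/\varepsilon),\tag{1}$$

where $c,C>0$ are absolute constants and $\log$ is in base 2. The upper bound holds for all $\varepsilon\le1/4$. The lower bound holds for $C\le s\le c\log(1/\varepsilon)$, even if each call reveals the germ of $f$ at the query point. The double logarithm also extends to every finite-dimensional family definable in an o-minimal structure, which allows exponentials and logarithms in the description.

Superlinear convergence without smoothness is a long-standing goal; see [14] for its history. The closest results we know are local. Charisopoulos and Davis [6] obtain it with subgradients for sharp semismooth functions whose minimum is known. Gebken and Ulbrich [10] obtain it for finite max-type functions, given higher derivatives and a growth condition. In both cases, the region of fast convergence depends on the instance.

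Global bounds are available in other settings. For semialgebraic problems with *known* coefficients, Renegar [18] gives algorithms whose arithmetic cost depends on $\varepsilon$ through $\log\log(1/\varepsilon)$. Exact minimization with a separation oracle is possible at a cost governed by a bit length [12] or a condition number [7]. Analytic families with $m$ parameters can be identified from $2m+1$ generic measurements [19]. By the lower bound in (1), no such identification is possible for our families.

Our method maintains the set of parameters compatible with a few past calls. From it, we form a *model*: the hypersurface of answers which would fail to lower the dimension of that set. The main task is to either minimize $f$ or find a point of its graph off the model. We show that if the graph agrees with the model at a few well-chosen points around a cap of the epigraph, then the position and shape of that cap belong to a short list. The length of the list is polynomial in $\log(1/\varepsilon)$, and we search it by halving.

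Several ingredients are borrowed. Refuting hypotheses and halving come from learning theory [1, 13]. An alternative between progress and a gain in rank appears in [6]. Our counting argument is in the spirit of Yomdin's quantitative Sard theory [20].

## 2 Minimization by testing models

Let $n=d+1$ and $0<\varepsilon\le1/4$. Consider a known family $(f_b)_{b\in A_0}$ with $A_0\subset\mathbb{R}^m$, $m\ge1$. The cost is $f=f_a$ for an unknown $a\in A_0$.

**Assumption 1** *Each $f_b\colon\mathbb{R}^d\to\mathbb{R}$ is convex and 1-Lipschitz, and has a minimizer in the unit ball.*

**Assumption 2** *The set $\Gamma=\{(b,x,f_b(x)):b\in A_0,\ x\in\mathbb{R}^d\}$ is definable in an o-minimal structure on the real field.*

An o-minimal structure is a collection of sets, called definable, which contains the semialgebraic sets, is closed under first-order definitions, and whose subsets of $\mathbb{R}$ are finite unions of points and intervals. One example is generated by the exponential and the restricted analytic functions. We freely use the dimension theory and $C^1$ cell decomposition of definable sets [8, 9].

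After one call at the origin, we may replace $f_b$ with $\max(f_b(x)-f_b(0),\|x\|_\infty-2)$. On the unit ball this only shifts $f_b$, and an $\varepsilon$-minimizer of the new function is one of the old function. Hence, we assume

$$f(0)=0,\qquad f(x)\ge\|x\|_\infty-2,\qquad -1\le f^*\le0.\tag{2}$$

Consider first-order formulas whose atoms are polynomial inequalities and memberships in $\Gamma$, with arbitrary real constants. Call such a formula *short* if its number of variables, its number of atoms and its degrees are bounded by a fixed polynomial in $d+m$, and its prenex form has at most a fixed number of quantifier blocks. These two bounds are chosen large enough for the constructions below, each of which nests quantifiers a bounded number of times. A set is short if a short formula defines it.

**Lemma 1.** *Under Assumption 2, there exists $M\ge2$ such that:*

*(a) every short set has at most $M$ connected components;*

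*(b) if $J\ge1$ subsets of $\mathbb{R}^m$ are defined by one short formula with different constants, then the points of $\mathbb{R}^m$ have at most $MJ^m$ patterns of membership in them.*

*The functions of size at most $s$ which satisfy Assumption 1 form a family with $m\le s^{O(1)}$ and $\log M\le s^{O(1)}$.*

*Proof.* Up to equivalence and the values of the constants, there are finitely many short formulas. Thus, (a) is the uniform bound on components in a definable family [8, Ch. 3], and (b) is the bound on VC density in o-minimal structures [2, Thm. 1.1].

For functions of size at most $s$, let $b$ list the coefficients of the equations. Both $A_0$ and $\Gamma$ are defined by polynomial formulas with $s^{O(1)}$ variables and atoms, bounded degrees and $O(1)$ quantifier blocks. Substitute these into a short formula and apply two classical bounds. First, a formula with $O(1)$ blocks, $k$ variables and $r$ polynomials of degree at most $D$ has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $(2rD)^{k^{O(1)}}$ [4, Thm. 14.16]. Second, the sign conditions of $r$ polynomials of degree at most $D$ on $\mathbb{R}^k$ have at most $(O(rD))^k$ components in total [4, Ch. 7]. □

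Let $A\subset A_0$ contain $a$ and be cut out by at most $m$ equations $f_b(x_i)=y_i$. Its *model* is

$$R=\{(x,y)\in\mathbb{R}^n:\ \dim\{b\in A:f_b(x)=y\}=\dim A\}.\tag{3}$$

This set is short, because a definable set has dimension at least $k$ exactly when some linear image of it in $\mathbb{R}^k$ contains a ball. By the fiber dimension theorem, $R$ has finitely many points above each $x$. A call at $x$ *refutes* the model if $(x,f(x))\notin R$. Adding the corresponding equation to $A$ then lowers its dimension.

Let $R^\circ$ be the set of points of $R$ near which $R$ is the graph of a $C^1$ function $r$. At such a point $p=(x,r(x))$, define the normal $\nu(p)=(\nabla r(x),-1)$. The set $R^\circ$ is locally closed, $\nu$ is continuous on it, and the graph of $\nu$ is short. As long as it is not refuted, the model supplies gradients at no cost:

**Lemma 2.** *There is a set $E\subset\mathbb{R}^d$ of dimension less than $d$, definable from $\Gamma$, $a$ and the $(x_i,y_i)$, with the following property. If $x\notin E$ and $p=(x,f(x))\in R$, then $p\in R^\circ$ and the graph of $f$ coincides with $R$ near $p$. In particular, $(\nabla f(x),-1)=\nu(p)$.*

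*Proof.* Let $E$ be the union of the projection of $R\setminus R^\circ$ and the boundary of $\{x:(x,f(x))\in R\}$. Both have dimension less than $d$, by $C^1$ cell decomposition. The claim follows from the continuity of $f$. □

We say a call is *free* if it may be placed anywhere in a prescribed open ball. A *test of cost $N$* for $R$ is a procedure which makes at most $N$ calls and stops as soon as one of them refutes $R$. If no call refutes $R$ and no free call lands in $E$, it must have called $f$ at an $\varepsilon$-minimizer. A free call in $E$ may mislead a test. In that case, the test is halted if it exhausts its budget or meets an instruction it cannot execute.

**Algorithm 1** Minimization by testing models

1. Set $A=A_0$.
2. Run a test for the model of $A$. If a call at $x$ refutes it, replace $A$ with $\{b\in A:f_b(x)=f(x)\}$.
3. Repeat step 2 until $m+1$ tests have ended without refutation.
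4. Return the best point called.

**Theorem 1.** *Under assumptions 1–2, if every model has a test of cost $N$, then the free calls can be placed deterministically so that Algorithm 1 returns an $\varepsilon$-minimizer within $(2m+1)N$ calls. This also holds for $\varepsilon=0$.*

*Proof.* The set $A$ always contains $a$, so there are at most $m$ refutations and $2m+1$ tests. Random free calls would avoid $E$ almost surely. For a deterministic method, it is enough to ensure that at most $m$ free calls ever land in the current set $E$. Then one of the $m+1$ unrefuted tests is not misled.

Work in the structure generated by $\Gamma$, whose language is countable. For a tuple $v$ and a finite set $P\subset\mathbb{R}$, let $\mathrm{rk}(v/P)$ be the least dimension of a set which contains $v$ and is definable with constants from $P$. This analog of the transcendence degree is additive [16, §1]:

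$$\mathrm{rk}(a/P)+\mathrm{rk}(x/P,a)=\mathrm{rk}(x/P)+\mathrm{rk}(a/P,x).$$

Let $P$ collect the coordinates of all past calls and answers. Place each free call at a point $x$ with $\mathrm{rk}(x/P)=d$. This rule excludes only countably many null sets, and it does not involve $a$. If $x\in E$, then $\mathrm{rk}(x/P,a)<d$, so that $\mathrm{rk}(a/P,x)<\mathrm{rk}(a/P)$. Since $\mathrm{rk}(a/P)\le m$ never increases as $P$ grows, this happens at most $m$ times. □

In designing tests, we may now suppose that no call refutes $R$ and that all free calls avoid $E$. Then two calls *separate* any point $(x,t)$ from the epigraph $K=\{(x,t):t\ge f(x)\}$. Indeed, a call at $x$ decides membership. If $t<f(x)$, make a free call at $x'$ with $\|x'-x\|<(f(x)-t)/2$. By Lemma 2, we learn the tangent minorant of $f$ at $x'$, whose value at $x$ is at least $f(x)-2\|x'-x\|>t$.

## 3 A model has few rigid frames

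Let $B$ be the closed unit ball of $\mathbb{R}^n$. We refer to the last coordinate as the *height*. The *cap* $K_\ell$ is the part of $K$ of height at most $\ell$.

A *frame* is an affine map $g(z)=\bar gz+g(0)$ of $\mathbb{R}^n$ such that $\bar g$ is upper triangular with positive diagonal. Its *scale* is $\bar g_{nn}$. Frames form a group and preserve the order of heights. Every ellipsoid is the image of $B$ under a frame. We identify affine maps with matrices of size $n+1$, measured in the Frobenius norm, and say that $g'$ is *close to* $g$ if $\|g^{-1}g'-I\|\le1/10$.

Set $\rho=8n^2$. A frame is *valid* for $f$ if it describes the shape of a cap:

$$g(B)\subset K_\ell\subset g(\rho B)\quad\text{for some }\ell.\tag{4}$$

By (2), the frame $g_0(z)=z+2e_n$ is valid, with $\ell=3$. If $g$ is valid with scale at most $\varepsilon/\rho$ and $g(0)=(x,t)$, then $f(x)\le t\le f^*+\varepsilon$.

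We use the following form of the ellipsoid method [11, §3.3, §4.2, §4.6]. Suppose a compact convex set $C\subset rB$ contains some ball of radius $1/r$. With $\mathrm{poly}(n,\log r)$ separations, one can estimate the least height in $C$ within $1/4$. At the same cost, one can find an ellipsoid in $C$ whose dilation by $2n^2$ about its center contains $C$.

**Lemma 3.** *Given any frame $g$, with $n^{O(1)}$ calls one can either establish that $g$ is not valid, or find a frame $g'$ such that all frames close to $g'$ are valid and have smaller scale than $g$.*

*Proof.* Change coordinates so that $g$ is the identity. If one of the points $\pm e_i$ is outside $K$, then $g$ is not valid. Otherwise, $C=K\cap\rho^2B$ contains $B/\sqrt n$, and its least height $\mu$ is at most $-1$. Find $\ell\in[\mu+1/2,\mu+1]$. Shrinking $B/\sqrt n$ toward a lowest point of $C$ shows that the cap $C_\ell$ contains a ball of radius $n^{-O(1)}$. Hence, we can find a frame $g'$ with

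$$g'(2B)\subset C_\ell\subset g'(4n^2B).$$

If $g$ is valid, then $C_\ell\subset\rho B$, since $\ell\le0$. So, if $g'(2B)\not\subset\rho B$, we declare $g$ not valid. Otherwise, $C_\ell\subset(2n^2+1)\rho B$ lies in the interior of $\rho^2B$, and $C_\ell=K_\ell$ by convexity.

Let $g''=g'h$ be close to $g'$. Then $\|h(z)-z\|\le(\|z\|+1)/10$, which gives $h(B)\subset2B$ and $4n^2B\subset h(\rho B)$. Thus, $g''$ satisfies (4). Its scale is at most $(\ell-\mu)/2\le1/2$. □

Iterating Lemma 3 would take on the order of $\log(1/\varepsilon)$ steps. To skip most of them, we show that the model restricts which frames can occur.

A *shear* is an affine vector field $\xi(z)=Uz+v$ with $U$ strictly upper triangular. With $\|\xi\|^2=\|U\|^2+\|v\|^2$, shears form a Euclidean space of dimension $q=n(n+1)/2$. Define

$$\lambda_0=(4\rho)^n,\qquad\delta=(16\rho\lambda_0\sqrt q)^{-q},\qquad\omega=\varepsilon/\rho^3.$$

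A frame $g$ is *rigid* if its diagonal entries $\bar g_{jj}$ lie in $[\omega,1/\omega]$ and it has a *witness*. A witness consists of points $z_1,\dots,z_q\in3\rho B$ and numbers $\psi_1,\dots,\psi_q\in[\omega,1/\omega]$ such that

$$p_i:=g(z_i)+\psi_ie_n\in R^\circ,\tag{5}$$

and such that the vectors $\gamma_i=\bar g^\top\nu(p_i)$ satisfy

$$\psi_i\le3\rho\|\gamma_i\|\ \text{ for all } i,\qquad\max_i\frac{|\langle\gamma_i,\xi(z_i)\rangle|}{\|\gamma_i\|}\ge\delta\|\xi\|\ \text{ for all shears }\xi.\tag{6}$$

Loosely, no shear can slide all the points $p_i$ along the model. Validity depends on the unknown $f$, whereas rigidity depends only on $R$ and $\varepsilon$.

**Lemma 4.** *Given a valid frame $g$ with scale $T\in(\varepsilon/\rho,1]$, one can make $q$ free calls such that, if they avoid $E$ and do not refute $R$, then $g$ is rigid.*

*Proof.* We first bound $\bar g$. By (4), $2T\le\ell-f^*\le2\rho T$. By (2), all $(x,t)\in K_\ell$ then satisfy $\|x\|_\infty\le3\rho$. Moreover, shrinking $g_0(B)$ by the factor $T/2$ toward a lowest point of $K$ yields a ball of radius $T/2$ in $K_\ell$. Thus, the singular values of $\bar g$ lie in

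$$[\,T/(2\rho),\ 3\rho\sqrt n\,]\subset[\omega,1/\omega].\tag{7}$$

So do its diagonal entries, which are its eigenvalues.

Next, fix a shear $\xi(z)=Uz+v$ of unit norm. We construct one point which detects it. Changing the sign of $\xi$ if needed, assume $v_n\le0$. For $\lambda\ge0$, consider the ellipsoid

$$Z_\lambda=\{z:\|z-\lambda\xi(z)\|\le1/2\}.$$

Suppose $Z_\lambda\subset2\rho B$. Then $\|(I-\lambda U)^{-1}\|_{\mathrm{op}}\le4\rho$. As the determinant is one, $\|I-\lambda U\|_{\mathrm{op}}\le(4\rho)^{n-1}$. The matrix $I-\lambda U$ maps the center of $Z_\lambda$ to $\lambda v$, so that

$$\lambda\le\|\lambda U\|+\|\lambda v\|\le(\sqrt n+2\rho)(4\rho)^{n-1}<\lambda_0.$$

Thus $Z_{\lambda_0}\not\subset2\rho B$. By continuity, there exist $\lambda\in(0,\lambda_0)$ and $\hat z\in Z_\lambda$ with $\|\hat z\|=2\rho$. Its height satisfies $\hat z_n\le1/2+\lambda v_n\le1/2$. By (4), the ball of radius $1/2$ around $\hat z$ is disjoint from $g^{-1}(K)$.

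Write $g(\hat z)=(\hat x,t)$. Make a free call at a point $x$ so near $\hat x$ that $z=g^{-1}(x,t)$ satisfies $\|z-\hat z\|\le1/(8\lambda_0)$. Then $\|z\|\le3\rho$ and $\|z-\lambda\xi(z)\|\le3/4$.

Set $\psi=f(x)-t$. This number is at least the distance from $(x,t)$ to $K$, so (7) gives $\psi\ge T/(6\rho)\ge\omega$. The function $(x,t)\mapsto f(x)-t$ is $\sqrt2$-Lipschitz and nonpositive at $g(0)$, so (7) also gives $\psi\le\rho^3\le1/\omega$.

By Lemma 2, $p=g(z)+\psi e_n$ lies in $R^\circ$ and $\nu(p)=(\nabla f(x),-1)$. Let $\gamma=\bar g^\top\nu(p)$. Since $g(B)\subset K$, convexity yields $\psi+\langle\gamma,w-z\rangle\le0$ for all $w\in B$, that is,

$$\langle\gamma,z\rangle\ge\psi+\|\gamma\|.$$

It follows that $\psi\le3\rho\|\gamma\|$, and that

$$\frac{\langle\gamma,\xi(z)\rangle}{\|\gamma\|}=\frac{\langle\gamma,z\rangle-\langle\gamma,z-\lambda\xi(z)\rangle}{\lambda\|\gamma\|}\ge\frac1{4\lambda_0}.$$

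Repeat this construction $q$ times. Step $i$ produces a linear form $L_i(\xi)=\langle\gamma_i,\xi(z_i)\rangle/\|\gamma_i\|$ of norm at most $4\rho$. At step $i$, use a unit shear in the common kernel of $L_1,\dots,L_{i-1}$. Then $L_i$ is at distance at least $1/(4\lambda_0)$ from the span of its predecessors.

The matrix with rows $L_i$ thus has determinant at least $(4\lambda_0)^{-q}$ in absolute value, and operator norm at most $4\rho\sqrt q$. Its least singular value is therefore at least $\delta\sqrt q$, which proves (6). □

The next lemma is the source of the double logarithm. Covering all frames which could be valid with scale above $\varepsilon/\rho$ would take a number of frames polynomial in $1/\varepsilon$. For the rigid ones, a number polynomial in $\log(1/\varepsilon)$ is enough.

**Lemma 5.** *There is a finite set $\mathcal G$ of frames, depending only on the family, $R$ and $\varepsilon$, such that every rigid frame has a member of $\mathcal G$ close to it, and*

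$$\log(1+|\mathcal G|)\le n^{O(1)}\big(\log M+\log\log(1/\varepsilon)\big).$$

*Proof.* Let $W$ be the short set of tuples $(g,z_1,\dots,z_q,\psi_1,\dots,\psi_q)$ formed by a rigid frame and a witness. To each tuple, associate the vector $\theta\in\mathbb{R}^k$, $k=O(n^3)$, which lists the coordinates of the $z_i$, the numbers $\ln\psi_i$ and the numbers $\ln\bar g_{jj}$.

We first show that $g$ cannot move unless $\theta$ does. Along a $C^1$ curve in $W$, write $g^{-1}\dot g=\xi+\Delta$, where $\xi$ is a shear and $\Delta$ is the diagonal linear field whose entries are the derivatives of the $\ln\bar g_{jj}$. The point $p_i$ moves in $R^\circ$, so $\langle\nu(p_i),\dot p_i\rangle=0$. By (5), this reads

$$\langle\gamma_i,\ \xi(z_i)+\Delta z_i+\dot z_i\rangle=\dot\psi_i.$$

Both parts of (6) now give

$$\delta\|\xi\|\le\max_i\big(3\rho|\dot\psi_i|/\psi_i+\|\Delta z_i\|+\|\dot z_i\|\big)\le3\rho\|\dot\theta\|_1.$$

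Therefore,

$$\|g^{-1}\dot g\|\le\frac{4\rho}{\delta}\,\|\dot\theta\|_1.\tag{8}$$

Cover the range of $\theta$ with closed cubes of side $\eta=\delta/(100\rho kM)$. Let $S$ be the short set of tuples in $W$ whose vector $\theta$ lies in a given cube. We claim that any two frames in the same connected component of $S$ are close to each other.

Otherwise, for some frame $g_1$, the continuous function $h=\|g_1^{-1}g-I\|$ takes all values in $[0,1/10]$ on $S$. For $\mu>0$, let $S_\mu$ be the part of $S$ where $h\le1/10$ and all $p_i$ are at distance at least $\mu$ from the closed set $\overline{R^\circ}\setminus R^\circ$. The sets $S_\mu$ are compact and short. They exhaust $S\cap\{h\le1/10\}$ as $\mu\to0$. Fix $\mu$ such that $h(S_\mu)$ has measure at least $1/20$.

For $u\in h(S_\mu)$, let $\sigma(u)$ be the lexicographically least point of $S_\mu\cap\{h=u\}$. The graph of $\sigma$ is short, and $\sigma$ is $C^1$ except at finitely many points. By Lemma 1, each level set of a coordinate $\theta_j\circ\sigma$ has at most $M$ components. Hence, almost every value is taken at most $M$ times. These values lie in an interval of length $\eta$, so that

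$$\int_{h(S_\mu)}|\dot\theta_j|\,du\le M\eta.$$

On the other hand, differentiating $h(\sigma(u))=u$ gives $1\le\|g_1^{-1}\dot g\|\le1.1\,\|g^{-1}\dot g\|$. Integrating and using (8), we reach the contradiction

$$\frac1{20}\le1.1\cdot\frac{4\rho}{\delta}\cdot kM\eta=0.044.$$

This proves the claim.

Form $\mathcal G$ by picking one frame from each component, for each cube. There are at most $M$ components per cube. Since $\|\theta\|_\infty\le\Theta:=3\rho+\ln(1/\omega)$, we obtain $|\mathcal G|\le M(1+2\Theta/\eta)^k$. Finally, $\log(1/\delta)\le n^{O(1)}$. □

## 4 Models can be tested with $O(\log\log(1/\varepsilon))$ calls

Add $g_0$ to $\mathcal G$. The *pattern* of $b\in A_0$ is the set of frames in $\mathcal G$ which are valid for $f_b$. Every pattern contains $g_0$. Condition (4) is a short formula in $b$ and $g$, so there are at most $M|\mathcal G|^m$ distinct patterns by Lemma 1.

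**Algorithm 2** Test for a model $R$

Start with the list of all distinct patterns. Repeat the following steps, stopping at once if a call refutes $R$.

1. Among the frames which belong to at least half of the listed patterns, pick one of least scale, $g$.
2. Apply Lemma 3 to $g$. If $g$ is declared not valid, delete the patterns which contain $g$ and return to step 1. Otherwise, let $g'$ be the frame found.
3. If the scale of $g'$ is at most $\varepsilon/\rho$, write $g'(0)=(x,t)$, call $f$ at $x$ and stop.
4. Apply Lemma 4 to $g'$, then pick $g''\in\mathcal G$ close to $g'$. Delete the patterns which do not contain $g''$.

**Theorem 2.** *Under assumptions 1–2, Algorithms 1–2 find an $\varepsilon$-minimizer of every member of the family, deterministically, with at most*

$$(d+m)^{O(1)}\big(\log M+\log\log(1/\varepsilon)\big)$$

*function values.*

*Proof.* Consider a run of Algorithm 2 in which no call refutes $R$ and no free call lands in $E$. We show that every round which does not stop removes at least half of the list and keeps the pattern of $a$.

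Step 1 is well defined, and $g$ has scale at most one, because $g_0$ always qualifies. If $g$ is declared not valid, the claim follows from the choice of $g$.

Otherwise, $g'$ is valid, with scale less than one. If the run stops at step 3, it has called an $\varepsilon$-minimizer. If not, $g'$ is rigid by Lemma 4, so $g''$ exists by Lemma 5. By Lemma 3, $g''$ is valid and has smaller scale than $g$. The first fact shows that the pattern of $a$ is kept. The second shows that fewer than half of the listed patterns contain $g''$.

The list is never empty, so there are at most $1+\log(M|\mathcal G|^m)$ rounds, each with $n^{O(1)}$ calls. Conclude with Lemma 5 and Theorem 1. □

In particular, the coefficient of $\log\log(1/\varepsilon)$ depends only on the numbers of variables and parameters, whatever the o-minimal structure. For functions of finite size, the method need not even know the family:

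**Corollary 1.** *For each $d$, there is a single deterministic method with the following property. If $f$ has size at most $s$ and satisfies Assumption 1, then for every $\varepsilon\le1/4$, one of the first $s^{O(1)}\log\log(1/\varepsilon)$ calls is at an $\varepsilon$-minimizer.*

*Proof.* For known $s$ and $\varepsilon$, combine Theorem 2 with Lemma 1, noting that $d<s$. In general, let thread $i\ge1$ run this method for size $2^i$, successively with $\log\log(1/\varepsilon)=1,2,4,\dots$ Interleave the threads so that thread $i$ receives every $2^i$-th call. Thread $\lceil\log s\rceil$ gives the claim. □

**Corollary 2.** *If $f$ is piecewise affine, has size at most $s$ and satisfies Assumption 1, then a deterministic method finds an exact minimizer with $s^{O(1)}$ function values.*

*Proof.* By Theorem 1, it suffices to give a test of cost $s^{O(1)}$ for $\varepsilon=0$. Let $\mathcal A$ be the short set of affine functions whose graphs contain a nonempty open subset of $R^\circ$. Distinct functions yield disjoint open subsets, so $\mathcal A$ is countable. By Lemma 1, $|\mathcal A|\le M$. A convex piecewise affine function is affine near each point where it is differentiable. Hence, by Lemma 2, every minorant found by separation belongs to $\mathcal A$.

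Add to $\mathcal A$ the $2d$ known minorants $\pm x_i-2$. The *candidates* are the vertices of the resulting arrangement of hyperplanes in $\mathbb{R}^n$. There are at most $(M+2d)^n$ of them. Discard a candidate if it lies strictly below a known minorant, or if its height is at least the best value seen.

As in [3], repeatedly separate a centerpoint of the remaining candidates. This is a point such that every closed half-space containing it also contains at least a fraction $1/(n+1)$ of them; it exists by Helly's theorem. Whether or not it lies in $K$, such a fraction is discarded. After $O(n^2\log(M+2d))$ calls, no candidate remains.

The epigraph of the maximum of the known minorants has a lowest vertex, of height at most $f^*$. This candidate can only have been discarded because of its height. Thus, the best value seen is $f^*$. □

## 5 The double logarithm is necessary

We now let the oracle return the germ of $f$ at the query point. This includes the value, the subdifferential and all derivatives which exist.

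**Theorem 3.** *Let $k\ge1$ be an integer and $\log(1/\varepsilon)\ge26k$. On functions of one variable which satisfy Assumption 1 and have size $O(k)$, every deterministic method needs, in the worst case, at least*

$$k\left\lfloor\log\frac{\log(1/\varepsilon)}{13k}\right\rfloor$$

*calls to the germ oracle to return an $\varepsilon$-minimizer.*

*Proof.* Let $r$ denote the integer part in the statement. Set $J=2^r$, $v=8^{-J}$, $\lambda=v/32$ and $\mu=v\lambda/2$. For $j=1,\dots,J$, let $t_j=8^{-j}$ and

$$\phi_j(x)=\max\Big(-vx,\ \max_{t_j\le u\le1}\big(ux-u^2/2\big)\Big).$$

This function is minimized at $c_j=t_j^2/(2t_j+2v)\in[t_j/4,t_j/2]$, and $\phi_j(x)\ge\phi_j(c_j)+v|x-c_j|$. The windows $I_j=(t_j/8,t_j]$ are disjoint, and points outside $I_j$ are at distance at least $4\lambda$ from $c_j$. To the left of $I_j$, the germ of $\phi_j$ is that of $-vx$. To the right, it is that of $\max_{0\le u\le1}(ux-u^2/2)$. Neither depends on $j$.

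We nest $k$ copies of this construction. Let $\mathcal H_0=\{0\}$, and let $\mathcal H_i$ consist of the functions

$$f(x)=\max\Big(\phi_j(x),\ \phi_j(c_j)+3\mu+\mu\,G\Big(\frac{c_j-x}{\lambda}\Big)\Big),\qquad1\le j\le J,\quad G\in\mathcal H_{i-1}.$$

They are computed by circuits with $O(i)$ gates, so they have size $O(i)$.

We check by induction that they are convex and 1-Lipschitz, vanish at $0$ and have a minimizer in $[0,1]$. Convexity and the Lipschitz bound are immediate. The induction hypothesis gives $-1\le G(y)\le|y|$. Hence, the second term is strictly smaller than the first when $|x-c_j|>3\lambda$, which includes $x=0$. On $[c_j-\lambda,c_j]$, it is at least as large as the first. Thus, $f$ has a minimizer in that interval, and $f^*=\phi_j(c_j)+3\mu+\mu G^*$.

It follows that $f(x)-f^*\ge\mu$ outside $I_j$, and that

$$f(x)-f^*\ge\mu\Big(G\Big(\frac{c_j-x}{\lambda}\Big)-G^*\Big)\quad\text{for all }x.$$

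By induction, no point is within less than $\mu^k$ of the minimum for two distinct members of $\mathcal H_k$. Moreover, $\mu^k=2^{-6(J+1)k}>\varepsilon$.

An adversary now answers the calls, starting with all $J$ values of the outermost index. A query lies in at most one window. Each other index gives one of two germs, independently of $G$. As long as an even number of indices remains, the adversary can therefore answer so as to keep half of them.

After $r$ calls, the outermost index is fixed and nothing is known about $G$. From then on, the germ of $f$ at $x$ is determined by that of $G$ at $(c_j-x)/\lambda$, and the adversary applies the same strategy to $G$. After fewer than $kr$ calls, two members of $\mathcal H_k$ are consistent with all answers, and they have no common $\varepsilon$-minimizer. □

Taking $k$ proportional to $s$ completes the proof of (1).

## 6 Conclusion

For convex costs with a short description, the worst-case number of oracle calls grows like $\log\log(1/\varepsilon)$, with a factor polynomial in the size and independent of the data. Derivatives of any order cannot improve this dependence on $\varepsilon$. Function values, in contrast, cannot be dispensed with: from derivatives alone, minimizing $|x-a|$ amounts to bisection.

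These are statements about information. Our method uses exact real answers, and the lists it manipulates between calls can be exponentially long in $s$. It is not a practical algorithm, and it says nothing about the local rate of the particular method in [5]. We do not know whether (1) can be attained with polynomial work per call, what the optimal power of $s$ is, or whether the bound extends to geodesically convex costs on manifolds.

## References

1. Angluin, D.: Queries and concept learning. Machine Learning 2(4), 319–342 (1988)
2. Aschenbrenner, M., Dolich, A., Haskell, D., Macpherson, D., Starchenko, S.: Vapnik–Chervonenkis density in some theories without the independence property, I. Transactions of the American Mathematical Society 368(8), 5889–5949 (2016)
3. Basu, A., Oertel, T.: Centerpoints: a link between optimization and convex geometry. SIAM Journal on Optimization 27(2), 866–889 (2017)
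4. Basu, S., Pollack, R., Roy, M.F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
5. Boumal, N.: Riemannian trust regions with finite-difference Hessian approximations are globally convergent. In: Geometric Science of Information, GSI 2015. Springer (2015)
6. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)
7. Dadush, D., Végh, L.A., Zambelli, G.: On finding exact solutions of linear programs in the oracle model. In: ACM-SIAM Symposium on Discrete Algorithms (2022)
8. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
9. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Mathematical Journal 84(2), 497–540 (1996)
10. Gebken, B., Ulbrich, M.: Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236 (2026)
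11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
12. Jiang, H.: Minimizing convex functions with rational minimizers. Journal of the ACM 70(1) (2023)
13. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2(4), 285–318 (1988)
14. Mifflin, R., Sagastizábal, C.: A science fiction story in nonsmooth optimization originating at IIASA. Documenta Mathematica, Extra Volume: Optimization Stories, 291–300 (2012)
15. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
16. Pillay, A.: On groups and fields definable in o-minimal structures. Journal of Pure and Applied Algebra 53(3), 239–255 (1988)
17. Protasov, V.Y.: Algorithms for approximate calculation of the minimum of a convex function from its values. Mathematical Notes 59(1), 69–74 (1996)
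18. Renegar, J.: On the computational complexity of approximating solutions for real algebraic formulae. SIAM Journal on Computing 21(6), 1008–1025 (1992)
19. Sontag, E.D.: For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. Journal of Nonlinear Science 12(6), 553–583 (2002)
20. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer (2004)
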